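# Error Bounds in Multi-Attribute Utility Preference Robust Optimization: A Direct Interpolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the error bounds of Wu, Zhang, Wang and Xu for the piecewise linear approximation of a bi-attribute utility preference robust optimization model. We give a short, self-contained proof: each plausible utility function is moved a fixed fraction of the way towards a Slater point and then interpolated. The bounds on the optimal value and the optimal solutions follow at once, without Hoffman's lemma or pseudo-metrics. The same construction bounds the error in the ambiguity set. We obtain smaller constants and an explicit mesh threshold. Finally, we show by an example that two conventions in the original statements need correction.

**Keywords:** Multi-attribute utility, Preference robust optimization, Piecewise linear approximation, Slater's condition, Error bounds

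## 1 Introduction

Utility preference robust optimization (UPRO) serves a decision maker whose utility function is only partly known. Each decision is rated by its smallest expected utility over an ambiguity set of utility functions. Armbruster and Delage [1] build this set from pairwise comparisons of lotteries. Guo, Xu and Zhang [2] work with moment-type conditions on a single-attribute utility, propose a piecewise linear approximation (PLA) and bound its error. Wu, Zhang, Wang and Xu [8] extend the scheme to non-additive utility functions of two attributes. Their main theorem [8, Theorem 5.2] bounds the errors in the optimal value and the optimal solutions. It is deduced from a bound on the ambiguity set [8, Theorem 5.1].

The difficulty is that the interpolant of a feasible utility function may be infeasible. The proof in [8], which is the only one we know, has five steps:

1. a Hoffman-type lemma under a pseudo-metric, for whose proof the reader is referred to [2];
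2. a Slater point for the discretized system;
3. an estimate of the interpolation error in the pseudo-metric;
4. a Hausdorff bound for the ambiguity sets;
5. a passage from the pseudo-metric back to utility values.

The last step needs further boundary estimates, because the pseudo-metric does not distinguish between additive utility functions.

We instead create enough slack in the constraints before interpolating, so that there is no infeasibility to repair. Taking a convex combination with a Slater point is a classical device. It underlies Robinson's error bound [7], to which the Hoffman-type lemma is related, and Meyer [6] uses a Slater-type argument in finite element analysis. The closest construction is due to Mérigot and Oudet [5, proof of Theorem 2.5], who mix an interpolant with the interpolant of a strictly feasible function to discretize convexity constraints. We claim no novelty for the device. Our point is that one direct use of it replaces the five steps above. This has three consequences.

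First, the main theorem reduces to an elementary property of interpolation (Proposition 3.1) and two lines of inequalities (Lemma 4.1). This argument also applies to more than two attributes.

Second, the bound on the ambiguity set comes from the same construction and is no longer needed for the main theorem.

Finally, the argument identifies the total variation of the constraints as the relevant constant. The bounds in [8] are printed with total masses, and they can fail when all these masses vanish. The test functions of the Kantorovich distance also need a normalization. Remark 4.1 derives the original bounds from ours, and Example 4.1 shows that both qualifications are necessary.

Section 2 sets up the model and Section 3 its approximation. Section 4 states the error bounds and Section 5 concludes. Appendix A contains the proofs, none of which relies on a result of [2] or [8].

## 2 The bi-attribute UPRO model

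Let $T:=[\underline x,\bar x]\times[\underline y,\bar y]$. A decision $z$ is chosen from a non-empty compact set $Z\subset\mathbb R^n$ and yields the reward $f(z,\xi)\in T$. Here $f$ is continuous and $\xi$ is a random vector with distribution $P$.

**Definition 2.1.** Let $\mathscr U$ consist of the componentwise non-decreasing functions $u:T\to[0,1]$ with $u(\underline x,\underline y)=0$ and $u(\bar x,\bar y)=1$ that are $L$-Lipschitz for the norm $\|\cdot\|_1$ and have the *conservative property*
$$
u(x',y)-u(x,y)\ \ge\ u(x',y')-u(x,y')\qquad\text{for } x<x',\ y<y'. \tag{2.1}
$$
Given constants $c_l$ and finite signed Lebesgue–Stieltjes measures $d\psi_l$ on $T$, the *ambiguity set* is
$$
\mathcal U:=\Big\{u\in\mathscr U:\ \langle u,\psi_l\rangle:=\int_Tu\,d\psi_l\le c_l,\quad l=1,\dots,M\Big\}.
$$

The class $\mathscr U$ is convex. As in the error analysis of [8] (see Remark 5.1(ii) there), no concavity is imposed. We denote the largest total variation of the constraints by
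$$
V:=\max_{1\le l\le M}\int_T|d\psi_l| .
$$
If the constraints come from pairwise comparisons, each $d\psi_l$ is a difference of two probability measures, so $V\le2$.

The robust problem is
$$
\vartheta:=\max_{z\in Z}v(z),\qquad v(z):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(z,\xi))], \tag{2.2}
$$
and $Z^*$ denotes its set of optimal solutions. When $\mathcal U\ne\emptyset$, the maximum is attained, since $v$ is an infimum of continuous functions.

**Assumption 2.1 (Slater's condition).** There are $u^0\in\mathscr U$ and $\alpha>0$ such that $\langle u^0,\psi_l\rangle\le c_l-\alpha$ for $l=1,\dots,M$.

This is the Slater condition of [8, Lemma 5.1], written componentwise. The other two hypotheses of [8, Theorems 5.1 and 5.2], well-defined integrals and Lipschitz continuity, are included in Definition 2.1.

## 3 Piecewise linear approximation

Take grids $\underline x=x_1<\dots<x_{N_1}=\bar x$ and $\underline y=y_1<\dots<y_{N_2}=\bar y$, and put
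$$
\beta_1:=\max_i(x_{i+1}-x_i),\qquad \beta_2:=\max_j(y_{j+1}-y_j),\qquad \delta:=L(\beta_1+\beta_2).
$$
Cut each cell into two triangles along one of its diagonals. The Type-1 PLA of [8] uses all the main diagonals, and the Type-2 PLA uses all the counter diagonals. We allow any fixed choice.

Let $\Pi u$ be the continuous function that is affine on each triangle and agrees with $u$ at the gridpoints. Let $\mathscr U_N$ consist of the members of $\mathscr U$ that are affine on each triangle, and let $\mathcal U_N:=\mathcal U\cap\mathscr U_N$. The approximate problem is
$$
\vartheta_N:=\max_{z\in Z}v_N(z),\qquad v_N(z):=\inf_{u\in\mathcal U_N}\mathbb E_P[u(f(z,\xi))], \tag{3.1}
$$
with set of optimal solutions $Z_N^*$.

**Proposition 3.1.** *If $u\in\mathscr U$, then $\Pi u\in\mathscr U_N$ and $\|\Pi u-u\|_\infty\le\delta$. The error is at most $L\beta_1$ on the bottom edge of $T$ and at most $L\beta_2$ on the left edge.*

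These facts are elementary and are also used in [8]; for the preservation of monotonicity, see also Gupta et al. [3]. We verify them in Appendix A.1.

## 4 Error bounds for the PLA

Interpolation changes the value of each constraint by at most $\delta V$. Moving a fraction $t$ of the way towards $u^0$ leaves a slack of at least $t\alpha$. We therefore set
$$
t:=\delta V/\alpha .
$$
The only requirement on the grid is $t\le1$, which holds as soon as the grid is fine enough.

**Lemma 4.1 (Feasible interpolant).** *Suppose that Assumption 2.1 holds and $t\le1$. For $u\in\mathcal U$, let $w:=(1-t)u+tu^0$. Then*
$$
\Pi w\in\mathcal U_N\qquad\text{and}\qquad\|\Pi w-u\|_\infty\le\delta+t .
$$

The two theorems below follow from this construction independently of each other. The whole proof of the main one, Theorem 4.2, is in Appendices A.1, A.2 and A.4.

### 4.1 Error bound on the ambiguity set

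To describe the distances used in [8], associate with $u\in\mathscr U$ the function
$$
F_u(x,y):=u(x,\underline y)+u(\underline x,y)-u(x,y). \tag{4.1}
$$
It is continuous and vanishes on the bottom and left edges of $T$. Its increments over rectangles are non-negative by (2.1), and $F_u(x,y)\le u(x,\underline y)\le1$ by monotonicity. Hence $F_u$ is the distribution function of a non-negative measure $\nu_u$ of mass at most one, which gives no mass to horizontal or vertical lines. The Lebesgue–Stieltjes measure $du$ equals $-\nu_u$.

For a class $\mathscr G$ of test functions, define the pseudo-metric
$$
d_{\mathscr G}(u,u'):=\sup_{g\in\mathscr G}\Big|\int_Tg\,d\nu_u-\int_Tg\,d\nu_{u'}\Big|,
$$
and let $\mathbb H_{\mathscr G}$ be the associated Hausdorff distance. We consider two classes.

- The *Kantorovich class* $\mathscr G_K$ consists of the functions that are $1$-Lipschitz for the Euclidean norm and vanish somewhere in $T$.
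- The *Kolmogorov class* $\mathscr G_I$ consists of the indicators of the rectangles $[\underline x,x]\times[\underline y,y]$. Thus $d_{\mathscr G_I}(u,u')=\|F_u-F_{u'}\|_\infty$.

Let $D$ be the Euclidean diameter of $T$, and let $\rho:=(\beta_1^2+\beta_2^2)^{1/2}$.

**Theorem 4.1 (Ambiguity set).** *Suppose that Assumption 2.1 holds and $\delta V\le\alpha$. Then*

*(i)* $\ \mathbb H_{\mathscr G_K}(\mathcal U,\mathcal U_N)\le\rho+\delta DV/\alpha$;

*(ii)* $\ \mathbb H_{\mathscr G_I}(\mathcal U,\mathcal U_N)\le\delta\,(2+V/\alpha)$.

### 4.2 Error bound on the optimal value and the optimal solutions

Write $d(z,Z^*)$ for the distance from $z$ to $Z^*$, and let $\mathbb D(Z_N^*,Z^*):=\sup_{z\in Z_N^*}d(z,Z^*)$. The growth function of (2.2) and its generalized inverse are
$$
\Lambda(\tau):=\inf\{\vartheta-v(z):z\in Z,\ d(z,Z^*)\ge\tau\},\qquad
\Lambda^{-1}(\eta):=\sup\{\tau\ge0:\Lambda(\tau)\le\eta\}.
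$$
The function $\Lambda^{-1}$ is non-decreasing.

**Theorem 4.2 (Optimal value and optimal solutions).** *Suppose that Assumption 2.1 holds and $\delta V\le\alpha$. Let*
$$
\varepsilon:=L(\beta_1+\beta_2)\Big(1+\frac V\alpha\Big).
$$
*Then*

*(i)* $\ 0\le\vartheta_N-\vartheta\le\varepsilon$;

*(ii) every $z\in Z_N^*$ satisfies $v(z)\ge\vartheta-\varepsilon$, and $\mathbb D(Z_N^*,Z^*)\le\Lambda^{-1}(\varepsilon)$.*

No slack is needed when the constraints involve only gridpoints. This is the case when each $\psi_l$ is constant on cells, as in [8, Corollary 5.1].

**Corollary 4.1.** *Suppose that $\mathcal U\neq\emptyset$ and that each $d\psi_l$ is concentrated on the gridpoints. Then the conclusions of Theorems 4.1 and 4.2 hold with $V/\alpha$ replaced by $0$, without Assumption 2.1 and without any restriction on $\delta$.*

**Remark 4.1 (The original statements).** Let $\sigma:=\big(\sum_{l}|\int_Td\psi_l|^2\big)^{1/2}$. Theorems 5.1 and 5.2 of [8] assert that there is an $\hat\alpha\in(0,\alpha)$ such that, on all sufficiently fine grids,
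$$
\begin{aligned}
\mathbb H_{\mathscr G_K}(\mathcal U,\mathcal U_N)&\le2\rho+\delta D\sigma/\hat\alpha, &
\mathbb H_{\mathscr G_I}(\mathcal U,\mathcal U_N)&\le\delta(2+\sigma/\hat\alpha),\\
|\vartheta_N-\vartheta|&\le\delta(3+\sigma/\hat\alpha), &
\mathbb D(Z_N^*,Z^*)&\le\Lambda^{-1}\big(2\delta(3+\sigma/\hat\alpha)\big).
\end{aligned}\tag{4.2}
$$

(i) Our theorems give all four bounds whenever $V/\alpha\le\sigma/\hat\alpha$. There are three cases.

- If $|\int_Td\psi_l|$ is read as the total variation, then $V\le\sigma$, and every $\hat\alpha\in(0,\alpha]$ works.
- If it is read literally and $\sigma>0$, then $\hat\alpha:=\alpha\min\{1/2,\sigma/V\}$ works.
- If it is read literally and $\sigma=0$, both original theorems are false in general, by Example 4.1.

(ii) In [8], the Kantorovich test functions are not required to vanish anywhere. If $\nu_u$ and $\nu_{u'}$ have equal mass, this gives the same distance as ours. Otherwise the constant test functions make the distance infinite. So the definitions agree whenever the original distance is finite, as [8, Lemma 5.1] requires it to be. Without a normalization, the Hausdorff distance itself can be infinite (Example 4.1).

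(iii) The growth function in [8] is printed with $v(z)-\vartheta$ in place of $\vartheta-v(z)$. With that sign, $\Lambda(d(z,Z^*))\le0$ for all $z\in Z$, and the last bound in (4.2) is trivial. We prove the stronger version, with the sign appropriate to maximization.

**Remark 4.2 (More attributes).** Error bounds for $m\ge3$ attributes are left open in [8, Remark 5.1(iv)]. The models of [8, Sections 4.2 and 4.3] use the normalized, non-decreasing, $L$-Lipschitz functions on a box. Divide each cell into the $m!$ simplices of Kuhn's triangulation [4], one for each ordering of the coordinates rescaled to $[0,1]$. For every axis, each simplex has an edge parallel to that axis. The first and third paragraphs of Appendix A.1 therefore apply, and the second is not needed. Appendices A.2 and A.4 do not involve the dimension. Hence Theorem 4.2 holds for these models with $\beta_1+\dots+\beta_m$ in place of $\beta_1+\beta_2$.

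**Example 4.1.** Let $T=[0,1]^2$ and $L=2$. The mass of $\nu_u$ is
$$
\kappa(u):=u(1,0)+u(0,1)-u(0,0)-u(1,1)\ge0 .
$$
Impose the single constraint
$$
u(1,1)-u(\tfrac12,0)-\tfrac1{100}\,\kappa(u)\le0 . \tag{4.3}
$$
Its coefficients sum to zero. It is therefore a rescaled comparison of two lotteries, and $\sigma=0$ in the literal reading. Slater's condition holds with $u^0=\min\{2x+2y,1\}$ and $\alpha=1/100$, so $\mathcal U_N\neq\emptyset$ on fine grids.

Let the reward be $(1,0)$ or $(0,1)$ with equal probability, whatever the decision. The expected utility is then $(1+\kappa(u))/2$. The function $\tilde u=\min\{2x,1\}$ belongs to $\mathcal U$ and has $\kappa(\tilde u)=0$. Hence $\vartheta=1/2$.

Take the uniform grid of step $h$, where $1/h$ is a large odd integer. Then $\delta=4h$ and $\rho=\sqrt2h$. Every $u\in\mathcal U_N$ satisfies
$$
u(\tfrac12,0)=\tfrac12u\big(\tfrac{1-h}2,0\big)+\tfrac12u\big(\tfrac{1+h}2,0\big)\le\tfrac12(1-h)+\tfrac12=1-\tfrac h2 ,
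$$
so (4.3) forces $\kappa(u)\ge50h$. Since $\nu_{\tilde u}=0$, we obtain
$$
\vartheta_N-\vartheta\ge25h>3\delta,\qquad
\mathbb H_{\mathscr G_I}(\mathcal U,\mathcal U_N)\ge50h>2\delta,\qquad
\mathbb H_{\mathscr G_K}(\mathcal U,\mathcal U_N)\ge25h>2\rho .
$$
The last estimate uses the test functions $x$ and $1-x$, whose integrals against $\nu_u$ sum to $\kappa(u)$. These inequalities contradict (4.2) with $\sigma=0$. If all constants were admitted to $\mathscr G_K$, then $\tilde u$ would be at infinite distance from every member of $\mathcal U_N$.

## 5 Concluding remarks

We have derived the PLA error bounds from one explicit map, $u\mapsto\Pi((1-t)u+tu^0)$, which sends $\mathcal U$ into $\mathcal U_N$. For the optimal value and the optimal solutions, the argument needs only a uniform interpolation estimate and a convex class of $[0,1]$-valued utility functions that is preserved by interpolation. Shape restrictions that interpolation can destroy, such as concavity in each variable, would need a further argument.

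## Appendix A Proofs

### A.1 Proof of Proposition 3.1

Each triangle has one horizontal and one vertical edge. If the horizontal edge is $[x_i,x_{i+1}]\times\{y_j\}$, then on that triangle
$$
\partial_x\Pi u=s_{i,j}:=\frac{u(x_{i+1},y_j)-u(x_i,y_j)}{x_{i+1}-x_i}\in[0,L].
$$
In the same way, $\partial_y\Pi u\in[0,L]$. Integrating along horizontal and vertical segments shows that $\Pi u$ is non-decreasing and $L$-Lipschitz for $\|\cdot\|_1$. It is normalized because the corners of $T$ are gridpoints.

By (2.1), $s_{i,j}\ge s_{i,j+1}$. Going upwards, a vertical line with abscissa in $(x_i,x_{i+1})$ meets triangles with slopes $s_{i,1},s_{i,2},s_{i,2},s_{i,3},\dots$, in this order. Thus, for fixed $y<y'$, we have $\partial_x\Pi u(\cdot,y)\ge\partial_x\Pi u(\cdot,y')$ except at finitely many points. Integrating over $[x,x']$ gives (2.1) for $\Pi u$. Hence $\Pi u\in\mathscr U_N$.

For $p\in T$, the value $\Pi u(p)$ is a convex combination of the values of $u$ at the corners of a cell containing $p$. Each of these values is within $L(\beta_1+\beta_2)$ of $u(p)$. If $p$ is on the bottom or the left edge of $T$, only corners on that edge receive weight, which gives $L\beta_1$ or $L\beta_2$ respectively. $\square$

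### A.2 Proof of Lemma 4.1

By convexity, $w\in\mathscr U$. Proposition 3.1 gives $\Pi w\in\mathscr U_N$ and $\|\Pi w-w\|_\infty\le\delta$. For every $l$,
$$
\langle\Pi w,\psi_l\rangle\le\langle w,\psi_l\rangle+\delta V\le(1-t)c_l+t(c_l-\alpha)+\delta V=c_l ,
$$
so $\Pi w\in\mathcal U_N$. Since $u$ and $u^0$ take values in $[0,1]$,
$$
\|\Pi w-u\|_\infty\le\|\Pi w-w\|_\infty+t\|u^0-u\|_\infty\le\delta+t .\qquad\square
$$

### A.3 Proof of Theorem 4.1

Since $\mathcal U_N\subset\mathcal U$, it suffices to bound the distance from each $u\in\mathcal U$ to the function $\Pi w\in\mathcal U_N$ of Lemma 4.1. From $\nu_w=(1-t)\nu_u+t\nu_{u^0}$ we get
$$
d_{\mathscr G}(u,\Pi w)\le t\,d_{\mathscr G}(u,u^0)+d_{\mathscr G}(w,\Pi w). \tag{A.1}
$$

*Part (i).* Let $g\in\mathscr G_K$. The interval $[\min g,\max g]$ contains $0$ and has length at most $D$. It therefore contains the integral of $g$ against any non-negative measure of mass at most one. Hence $d_{\mathscr G_K}(u,u^0)\le D$.

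The functions $w$ and $\Pi w$ agree at the gridpoints, so $\nu_w$ and $\nu_{\Pi w}$ give the same mass to each cell $C$. As $g$ varies by at most $\rho$ on $C$, its two integrals over $C$ differ by at most $\rho\,\nu_w(C)$. Summing over the cells gives $d_{\mathscr G_K}(w,\Pi w)\le\rho$. The right-hand side of (A.1) is thus at most $tD+\rho$.

*Part (ii).* Both $F_u$ and $F_{u^0}$ take values in $[0,1]$, so $d_{\mathscr G_I}(u,u^0)\le1$. Applying Proposition 3.1 to the three terms of (4.1) gives
$$
\|F_w-F_{\Pi w}\|_\infty\le L\beta_1+L\beta_2+\delta=2\delta .
$$
The right-hand side of (A.1) is thus at most $t+2\delta$. $\square$

### A.4 Proof of Theorem 4.2

We have $\mathcal U_N\subset\mathcal U$. By Lemma 4.1, every member of $\mathcal U$ is uniformly within $\varepsilon=\delta+t$ of a member of $\mathcal U_N$. Taking expectations and then infima gives
$$
v(z)\le v_N(z)\le v(z)+\varepsilon\qquad\text{for all } z\in Z .
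$$
Maximizing over $z$ proves (i). If $z\in Z_N^*$, then
$$
\vartheta\le\vartheta_N=v_N(z)\le v(z)+\varepsilon .
$$
Hence $\Lambda(d(z,Z^*))\le\vartheta-v(z)\le\varepsilon$, and so $d(z,Z^*)\le\Lambda^{-1}(\varepsilon)$. This proves (ii). $\square$

### A.5 Proof of Corollary 4.1

Here $\langle\Pi u,\psi_l\rangle=\langle u,\psi_l\rangle$ for every $l$. By Proposition 3.1, the conclusion of Lemma 4.1 therefore holds with $t=0$ and $w=u$. Appendices A.3 and A.4 apply with this choice, the terms involving $u^0$ being absent. $\square$
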